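\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\DTV}{\Delta^{\mathrm{TV}}(t,\nu)}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Single-Round Proof of the Global--Local Regret Gap Bound\\ for Streaming Federated Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In streaming Federated Continual Learning (FCL), a client can predict with its own model or with the average of all clients' models. The main theorem of Tan and Liu on FedKACE bounds the mean regret gap between the two. However, its proof passes through three lemmas and two other theorems. We prove the same inequality in half a page by looking at a single round:
1) the optimal models cancel from the gap;
2) Jensen's inequality is applied once;
3) boundedness of the loss controls what remains.
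Under the convexity hypothesis used in the original proof, the factor $4$ improves to the optimal factor $1$, and the true total variation distance replaces its upper estimate. We also show that the closing remark of the theorem, that its negative term eventually dominates, is false, and we prove a substitute.
\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{fedavg} builds a global model by averaging models trained on separate clients, and a basic question is when this model serves a client better than its own \cite[Section 3.3.4]{kairouz}. Tan and Liu \cite{TL} study the question for streaming federated continual learning (FCL). Their main theorem \cite[Theorem 3]{TL} bounds the mean regret gap between the global and local models of their FedKACE framework by a heterogeneity term minus a model discrepancy term.

However, the route to this bound is long. First, it estimates the local regret through a saddle-point analysis, a spectral analysis of the replay buffer, Rademacher complexity, and a recursion over rounds. Second, it estimates the global regret by comparing the clients' optimal models and solving a recurrence for their class proportions. Finally, it subtracts the two upper estimates, a step that does not by itself bound the difference of the regrets.

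To avoid these steps, we estimate the difference directly. The argument uses nothing about how the local models were trained and relies on no outside result.

This paper makes three contributions:

1. We give a short proof of the inequality of \cite[Theorem 3]{TL}, using only a bounded loss and strong convexity. It covers strong convexity both as stated in \cite{TL} and as applied there.

2. In the latter case, the same proof gives a stronger inequality, which an example shows to be sharp for every number of clients.

3. We show that the original bound never certifies an advantage for the global model, and we give a condition under which the stronger bound does.

\section{Related Works}
\subsection{Global and Local Models in Federated Learning}
The analyses nearest to ours are of three types. Discrepancy analyses \cite{mansour} compare local and pooled empirical risk minimizers, but do not concern averaged parameters. Generalization analyses \cite{sun,gholami} treat averaged parameters under heterogeneity, measured in \cite{sun} by total variation (TV), but bound the gap between training and test risk. The regret analysis of \cite{TL} treats the quantity studied here, and we know of no other proof of its theorem.

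The closest earlier argument is \cite[Lemma 3]{TL}, which already combines Jensen's inequality with a TV change of distribution. We take that combination from there. One can shorten the original proof by averaging that lemma over clients and adding the estimate on optimal models from \cite[Appendix B.7]{TL}. Even this route needs the class-proportion recurrence and four changes of distribution, three of which concern the optimal models. Our proof removes the recurrence and those three changes, which is why the factor $4$ becomes $1$.

\subsection{Model Averaging and Change of Distribution}
Both of our tools are classical. Jensen's inequality with a variance term for strongly convex functions appears in \cite{merentes}, and its quadratic case is the ambiguity decomposition for ensembles \cite{krogh}. Transferring a bounded loss between distributions at the cost of their TV distance is standard in domain adaptation \cite{bendavid}. Each takes one line to prove, and we include both proofs.

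\section{Notation and Problem Formulation}
There are $K$ clients, indexed by $\mathcal K=\{1,\dots,K\}$, and $T$ rounds. In round $\tau$, client $k$ obtains $n_k^\tau\geq1$ labeled samples with distribution $p_k^\tau$. Let $\nu\in(0,1]$ be the smallest of the numbers $n_k^\tau$ divided by the largest. The cumulative distributions at round $t$ and their largest TV distance are:
\[
p_k^{\le t}=\frac{\sum_{\tau\le t}n_k^\tau p_k^\tau}{\sum_{\tau\le t}n_k^\tau};
\qquad
\delta_t=\max_{j,k}\,\sup_A\big|p_j^{\le t}(A)-p_k^{\le t}(A)\big|\le 1.
\]
Fix $t$. We abbreviate the local model $\theta_k^{t,J}$ after $J$ epochs to $\theta_k$, and the global model $\theta_g^t$ to $\theta_g=\frac1K\sum_k\theta_k$. For a predictor $f_\theta$ with $\theta\in\Omega_\theta$ and a loss $\ell$, the risk and regret of client $k$ are:
\[
F_k(\theta)=\mathbb E_{(x,y)\sim p_k^{\le t}}\big[\ell(f_\theta(x),y)\big];
\qquad
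\Reg_k^t(\theta)=F_k(\theta)-\inf_{\Omega_\theta}F_k .
\]
With $k$ uniform on $\mathcal K$, define the mean regret gap and the model discrepancy term:
\[
G_t=\mathbb E_{k\in\mathcal K}\big[\Reg_k^t(\theta_g)-\Reg_k^t(\theta_k)\big];
\qquad
V_t=\frac{\mu}{2K}\sum_{k=1}^K\|\theta_k-\theta_g\|_2^2 ,
\]
where $\mu$ is the strong convexity modulus. The objective is to bound $G_t$ in terms of $V_t$ and the following quantity from \cite{TL}:
\begin{equation}\label{eq:delta}
\DTV=\frac{1}{(t+1)^\nu}\left(2^\nu+\frac3\nu\left[\frac{(3/2)^\nu}{2}+\frac{\nu2^{\nu-1}}{1-\nu}\right]\right)+\frac{3}{\nu^2}.
\end{equation}
At $\nu=1$ we read \eqref{eq:delta} as $+\infty$, with $0\cdot\infty=0$.

\section{Methodology}
\subsection{Single-Round Comparison of the Global and Local Models}
Both regrets of client $k$ are measured against the same optimum, so that optimum cancels:
\begin{equation}\label{eq:cancel}
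G_t=\frac1K\sum_{k=1}^K F_k(\theta_g)-\frac1K\sum_{k=1}^K F_k(\theta_k).
\end{equation}
The first term is the average risk evaluated at the average model, so Jensen's inequality applies to it. What remains is the cost of evaluating each local model on other clients' data.

Tan and Liu state strong convexity for the training losses and apply it to the risks. We call these two forms (T) and (R), respectively, and prove their inequality under either one.

\begin{theorem}[Regret Gap]\label{thm:main}
Under Assumptions 1 and 2 (see Appendix~\ref{app:assumptions}), in every round $t$:
\begin{equation}\label{eq:main}
G_t\le\frac{4(K-1)}{K}\,\DTV-V_t .
\end{equation}
Here $\DTV\ge\delta_t$, and for $\nu<1$ it decreases to $3/\nu^2$ as $t\to\infty$. Under form (R), moreover:
\begin{equation}\label{eq:sharp}
G_t\le\frac{K-1}{K}\,\delta_t-V_t .
\end{equation}
\end{theorem}
Appendix~\ref{app:main} contains the proof. Inequality \eqref{eq:main} is that of \cite[Theorem 3]{TL}. By \eqref{eq:sharp}, under (R) it remains true with any upper bound on the TV distances in place of \eqref{eq:delta}.

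\subsection{Relative Size of the Two Terms}
The statement of \cite[Theorem 3]{TL} ends with an interpretation: the positive term prevails in early rounds, pointing to the local model, and the negative term prevails in late rounds, pointing to the global model. In fact the positive term prevails in every round. A late advantage for the global model can instead be derived from \eqref{eq:sharp}, under an additional condition on the data streams.

\begin{theorem}[Dominance and Crossover]\label{thm:cross}
Let $K\ge2$, and let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] In every round, $V_t$ is at most one third of the positive term in \eqref{eq:main}, and the right side of \eqref{eq:main} is at least $4$.
\item[(b)] Under form (R), if $p_1^{\le s}=\dots=p_K^{\le s}$ for some round $s\le t$, then:
\[
G_t\le\frac{K-1}{K}\cdot\frac{t-s}{\nu t}-V_t .
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:cross} contains the proof. For instance, suppose that the clients share their class-conditional distributions and each sees all classes equally often in every block of $P$ rounds, in its own order. Taking $s=P\lfloor t/P\rfloor$ in (b) gives $G_t<0$ in every round $t\ge P$ with $V_t\ge P/(\nu t)$.

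\section{Examples}
\subsection{Example Settings}
Take $K\ge2$ classes with class-conditional input distributions shared by all clients. Let $\Omega_\theta$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$ and center $u$. Put $f_\theta(x)=\theta$ and $\ell(\theta,y)=\frac12\|\theta-e_y\|_2^2\in[0,1]$. Both forms of Assumption 2 hold with $\mu=1$.

For $\delta,r\in[0,1]$, give client $k$ the following label distribution and local model in every round:
\[
q_k=u+\delta(e_k-u);\qquad \theta_k=u+r(e_k-u).
\]
Then $\theta_g=u$ and $\delta_t=\delta$. Also, $F_k(\theta)$ equals $\frac12\|\theta-q_k\|_2^2$ plus a constant. Since $\|e_k-u\|_2^2=(K-1)/K$:
\begin{equation}\label{eq:example}
G_t=\frac{K-1}{K}\Big(r\delta-\frac{r^2}{2}\Big);\qquad V_t=\frac{K-1}{K}\cdot\frac{r^2}{2}.
\end{equation}

For rational $\delta\in(0,1)$, these models also arise from the FedKACE update with this loss and $J=1$. Use chunks with label frequencies exactly $q_k$, large enough to fill the class-balanced buffer. At $u$, the replay gradient is zero and the task gradient is $u-q_k$. A step of size $r/\delta$ from $u$ therefore reaches $\theta_k$, and aggregation returns to $u$.

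\subsection{Consequences}\label{sec:consequences}
\textbf{Sharpness}: For $r=1$, \eqref{eq:example} gives equality in \eqref{eq:sharp} for every $K\geq2$ and every $\delta$.

\textbf{Sign of the gap}: The gap is positive in all rounds if $0<r<2\delta$, and negative in all rounds if $r>2\delta$. Thus Assumptions 1 and 2 imply neither an early advantage for the local model nor a late advantage for the global one.

\textbf{Normalization}: Take $r>0$ and chunks of sizes $n$ and $2n$, so that $\nu=1/2$. Training losses summed over samples would be $n$-strongly convex. With $\mu=n$, the term $V_t$ would grow with $n$ while $G_t$ and $\DTV$ stayed fixed, contradicting \eqref{eq:main}. Hence $\mu$ must refer to averaged losses, as it does in the proofs of \cite{TL} and here.

\section{Limitations}
The bounds concern the mean over clients and require strong convexity, as in \cite{TL}, so they do not cover general deep networks. The sharp bound \eqref{eq:sharp} uses form (R) and a loss common to all clients, as does \cite[Lemma 3]{TL}. Under form (T), the proof of \eqref{eq:main} also allows client-specific output masks, but it relies on \eqref{eq:delta} being large. We neither use nor assess Theorems 1 and 2 of \cite{TL}.

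\section{Conclusion}
The regret gap inequality for FedKACE is a fact about one averaging step. Once the optimal models are canceled, it follows from Jensen's inequality and the boundedness of the loss. For strongly convex risks, the same argument gives a sharp bound that, unlike the original one, can certify that the global model is better on average.

\appendix
\section{Theorem Proofs}
Appendix~\ref{app:main} is the entire proof of the main result. It does not depend on Theorem~\ref{thm:cross} or on the examples.

\subsection{Assumptions}\label{app:assumptions}
As in \cite{TL}, the local and global models lie in the parameter space $\Omega_\theta$. A differentiable function $H$ is $\mu$-strongly convex if, for all $\theta,\theta'\in\Omega_\theta$:
\begin{equation}\label{eq:sc}
H(\theta)\ge H(\theta')+\langle\nabla H(\theta'),\theta-\theta'\rangle+\frac\mu2\|\theta-\theta'\|_2^2 .
\end{equation}

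\textbf{Assumption 1} (Bounded Loss): The loss $\ell$ takes values in $[0,1]$. This is part of \cite[Assumption 5]{TL}.

\textbf{Assumption 2} (Strong Convexity): At least one of the following holds.
\begin{itemize}
\item[(R)] The risks $F_k$ are $\mu$-strongly convex. This is \cite[Assumption 11]{TL} as applied in \cite[Appendix B.6]{TL}.
\item[(T)] The training losses $L^t_{k,\mathrm{task}}+\lambda L^t_{k,\mathrm{rep}}$ are $\mu$-strongly convex. This is \cite[Assumption 11]{TL} as stated. We need it only for one client at the initial replay weight $\lambda=1$.
\end{itemize}
Here $L^t_{k,\mathrm{task}}$ and $L^t_{k,\mathrm{rep}}$ are the averages of $\ell$ over the new chunk and over the buffer, an empty buffer contributing $0$. They are displayed as sums in \cite[Section 4.2]{TL}, but the proofs in \cite[Appendices B.2 and B.5]{TL} treat them as averages. Section~\ref{sec:consequences} shows that this normalization is necessary.

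\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $H$ be $\mu$-strongly convex. Put $\theta=\theta_k$ and $\theta'=\theta_g$ in \eqref{eq:sc}, and average over $k$. The linear terms cancel because $\sum_k(\theta_k-\theta_g)=0$, leaving Jensen's inequality:
\begin{equation}\label{eq:jensen}
V_t\le\frac1K\sum_{k=1}^KH(\theta_k)-H(\theta_g).
\end{equation}

Under (R), take $H=\frac1K\sum_jF_j$ and add \eqref{eq:cancel} to \eqref{eq:jensen}:
\[
G_t+V_t\le\frac1{K^2}\sum_{k=1}^K\sum_{j\ne k}\big(F_j(\theta_k)-F_k(\theta_k)\big)\le\frac{K-1}{K}\,\delta_t .
\]
The last step holds because, with $A_z=\{(x,y):\ell(f_{\theta_k}(x),y)>z\}$, each summand equals $\int_0^1\big(p_j^{\le t}(A_z)-p_k^{\le t}(A_z)\big)\,dz\le\delta_t$. This proves \eqref{eq:sharp}.

Under (T), take $H=L^t_{1,\mathrm{task}}+L^t_{1,\mathrm{rep}}$, which has values in $[0,2]$. Then \eqref{eq:jensen} gives $V_t\le2$, and \eqref{eq:cancel} gives $G_t\le1$.

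In both cases $G_t+V_t\le3$. The first summand of \eqref{eq:delta} is positive, and for $\nu<1$ it decreases to $0$. This gives the stated limit and $\DTV\ge3\ge\delta_t$. For $K\ge2$ we conclude:
\[
G_t+V_t\le3<6\le\frac{4(K-1)}{K}\,\DTV ,
\]
which yields \eqref{eq:main}. For $K=1$ we have $\theta_g=\theta_1$, and both sides of \eqref{eq:main} are zero. \qed

\subsection{Proof of Theorem \ref{thm:cross}}\label{app:cross}
(a) Both choices of $H$ above have values in $[0,2]$, so $V_t\le2$ by \eqref{eq:jensen}. The positive term of \eqref{eq:main} is at least $6$, and both claims follow.

(b) Let $p$ be the common distribution at round $s$, and put $w=(t-s)/(\nu t)$. Rounds $s+1,\dots,t$ supply a fraction $w_k\le w$ of the samples of client $k$ up to round $t$. Hence $p_k^{\le t}=(1-w_k)p+w_kp_k'$ for some probability distribution $p_k'$. For every event $A$:
\[
p_k^{\le t}(A)-p(A)=w_k\big(p_k'(A)-p(A)\big)\in\big[-w\,p(A),\;w\,(1-p(A))\big].
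\]
This interval has length $w$ and does not depend on $k$, so $\delta_t\le w$. Substituting into \eqref{eq:sharp} proves (b). \qed

\end{document}
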